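# Resolution-Complete Safety Falsification of Strongly Accessible Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safety over an infinite time horizon for continuous-time control-affine systems with bounded inputs and a bounded safe region with polyhedral boundary. We give a resolution-complete falsification algorithm for all rational polynomial systems that satisfy the strong accessibility rank condition. At resolution $\varepsilon$, it returns either a true counterexample or a proof of safety for an explicit family of inputs that is $O(\varepsilon)$-dense in the uniform norm. For a given system, the number of simulations is polynomial in $1/\varepsilon$. No stability is assumed.

We then ask when the proof can cover every input of amplitude at most $1-\varepsilon$. With one input this problem is undecidable, even under the rank condition. With $m\ge2$ inputs and $n$ states it is solvable for generic input vector fields of any degree $d\ge 2n$. The drift may be any polynomial field with finitely many equilibria whose linearizations have eigenspaces of dimension at most $m$. For these systems, given rational data, the critical input amplitude is computable.

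## 1 Introduction

### 1.1 Background

Reachability is undecidable for polynomial differential equations [6]. The usual response is to relax the dynamics: one can either prove that a system is safe, or show that a slightly perturbed system is unsafe [2, 3, 4, 5]. The perturbation acts on every state coordinate. When there are fewer inputs than states, the resulting counterexample need not be close to any trajectory of the actual system.

Simulation has the opposite weakness. Its counterexamples are real, but an unsuccessful search says nothing about longer trajectories.

### 1.2 Sampling-based algorithms for safety falsification

Bhatia and Frazzoli [1] relax the *inputs* and leave the dynamics alone. A resolution-complete algorithm must stop with a real counterexample, or with a proof of safety, for all time, against a family of inputs that approximates the admissible ones. They treat stable, controllable linear systems in discrete time, using inputs of slightly reduced amplitude and a grid that does not depend on the horizon. They ask whether such algorithms exist for nonlinear systems.

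The nonlinear guarantees known to us are of two kinds. In the first, the discretization depends on the horizon, in general exponentially [8, 9]; see also the discussion in [10]. In the second, one assumes that errors along the relevant trajectories can be corrected by the input. Dynamic clearance [11], local controllability along a trajectory [12] and the inner pair condition [13] are assumptions of this type.

### 1.3 Contributions of the paper and relation to other approaches

We answer the question of [1] for continuous-time control-affine systems with one discrete mode and a bounded safe region. The algorithmic statements concern polynomial systems with rational data.

1. **The rank condition is sufficient (Theorem 2).** A single algorithm is resolution-complete for all systems that satisfy the strong accessibility rank condition, the nonlinear form of Kalman's condition. Its guarantee covers an explicit, uniformly dense family of inputs. The cell size is polynomial in the resolution and independent of the horizon.

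2. **Two generic inputs give the amplitude guarantee (Theorems 1 and 3).** Let $m\ge2$. Fix any polynomial drift with finitely many equilibria whose linearizations have eigenspaces of dimension at most $m$. For generic input fields of degree $d\ge2n$, the guarantee covers *all* inputs of amplitude $1-\varepsilon$. The critical amplitude is then computable, so exact safety is decidable at all rational amplitudes in $(0,1)$ except possibly one. The critical amplitude is also Hölder continuous in the model, with the optimal exponent $1/2$.

3. **One input does not (Theorem 4 and Proposition 5).** For single-input systems satisfying the rank condition, no algorithm can distinguish safety at amplitude $1$ from failure at every positive amplitude. There is also an open set of single-input systems whose critical amplitude is discontinuous in the initial state.

Several ideas come from earlier work. The search is the cell-pruning procedure of Barraquand and Latombe [7], and our contribution is its guarantee. Sontag [14] showed that generic inputs of a strongly accessible analytic system are nonsingular. Our quantitative version follows the bracket induction of Norris [15] and its deterministic form in [16]. Haar perturbations serve a related purpose in [17].

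Openness of the end-point map when the Goh condition fails is due to Agrachev and Sarychev [18]. We prove a uniform form of it. Chitour, Jean and Trélat [19] exclude nonconstant Goh trajectories when all vector fields, including the drift, are generic smooth fields. Theorem 1 keeps the drift fixed, bounds the degree and includes constant trajectories. Theorem 4 uses Richardson's encoding of Diophantine equations [20] and the classical quadratic obstruction to local controllability [21].

Section 2 fixes notation, and Section 3 reduces completeness to a steering property. Section 4 gives two sufficient conditions for that property, and Section 5 shows that the second is generic. Section 6 presents the algorithm, Section 7 the limiting examples, and Section 8 the conclusions.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $B(x,\rho)$ for a closed ball. The *amplitude* $\|u\|$ of an input is the essential supremum of $\max_i|u_i(t)|$. The Lie bracket is $[V,W]=DW\,V-DV\,W$, and $\mathrm{ad}_VW=[V,W]$.

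**Definition 1 (System).** A system $H=(f_0,\dots,f_m,\mathcal S,\mathcal T)$ has dynamics
$$\dot x=f(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad x\in\mathbb R^n,$$
where:

- the drift $f_0$ and the input fields $f_1,\dots,f_m$ are smooth;
- the admissible inputs $\mathcal U$ are the measurable maps $u:[0,\infty)\to[-1,1]^m$;
- the unsafe set $\mathcal T$ is a finite union of closed convex polyhedra with nonempty interiors, and $D=\mathbb R^n\setminus\mathcal T$ is bounded;
- the initial set $\mathcal S\subset D$ is a nonempty convex polytope.

We also fix a compact set $X$ containing $\overline D$ in its interior. The system is *effective* if its fields are polynomial, $X$ is semialgebraic, and all data are rational.

The state at time $t$, starting from $x$ with input $u$, is $\psi(x,u,t)$. A *counterexample* is a trajectory from $\mathcal S$ that enters $\mathcal T$.

**Definition 2 (Critical amplitude).** $H$ is *safe at amplitude $l$* if it has no counterexample with $\|u\|\le l$. The critical amplitude $l^*(H)$ is the infimum of the $l\in[0,1]$ at which $H$ is not safe. It equals $1$ if there are none.

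**Definition 3 (Resolution completeness, after [1]).** Let $\mathcal U_{j_0}\subseteq\mathcal U_{j_0+1}\subseteq\cdots\subseteq\mathcal U$ converge to $\mathcal U$ in the Hausdorff distance induced by $\|\cdot\|$. An algorithm is resolution-complete for these families if, given $H$ and $j\ge j_0$, it terminates with one of two outputs:

- a counterexample with input in $\mathcal U$;
- a correct guarantee that no counterexample has its input in $\mathcal U_j$.

**Constants.** Choose $d_0\in(0,1]$ such that $3d_0\le\operatorname{dist}(\mathcal S,\mathcal T)$ and the $2d_0$-neighborhood of $D$ lies in $X$. Let $X_0$ be the closed $d_0$-neighborhood of $D$. Choose $\theta\in(0,1]$ with $\theta|f|<d_0$ on $X\times[-1,1]^m$. Admissible trajectories from $X_0$ then stay in $X$ for time $\theta$. In the estimates below we may therefore cut off the fields outside a ball containing $X$, so that all flows are complete.

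There is also $\kappa>0$ with the following property:
$$\text{if } y\in\mathcal T\cap X \text{ and } 0<\rho\le1,\text{ then } B(y,\rho)\cap\mathcal T \text{ contains a ball of radius }\kappa\rho. \tag{1}$$
To see this, fix a ball in each polyhedron and contract it toward $y$.

The positive constants $c,C$ and those in $O(\cdot)$ may change from line to line. They depend only on $n,m,d_0,\theta,\kappa$, the cut-off ball, bounds on finitely many derivatives of the fields, and the constants of whichever assumption of Section 4.2 is in force. They never depend on the input, the resolution or the horizon. They arise from Taylor and Gronwall estimates and are computable for effective systems.

## 3 Basic Idea

A finite search produces a set that is only approximately invariant. Ordinarily this proves little, because errors grow with time. If a small change of input can cancel the error once every $\theta$ time units, then approximate invariance proves exact safety.

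**Definition 4.** An input $u$ is *$(\varepsilon,\rho)$-steerable* if, for every $x\in X_0$ and every shift $\tilde u=u(t_0+\cdot)$ with $t_0\ge0$,
$$B(\psi(x,\tilde u,\theta),\rho)\subseteq\{\psi(x,\tilde u+v,\theta):\|v\|\le\varepsilon\}.$$

This is the nonlinear counterpart of the cell condition in [1]. Suppose $H$ is safe at amplitude $1$, and $u$ is $(\varepsilon,\rho)$-steerable with $\|u\|\le1-\varepsilon$. Then every cell of diameter $\rho$ visited under $u$ at a time $t\ge\theta$ consists entirely of reachable states.

**Definition 5.** A set $Z$ is *$\eta$-invariant at amplitude $l$* if:

1. every point of $Z$ is within $\eta$ of $D$;
2. every point of $\mathcal S$ is within $\eta$ of a point of $Z$;
3. for $z\in Z$, $\|w\|\le l$ and $0\le t\le\theta$, the state $\psi(z,w,t)$ is within $\eta$ of a point of $Z$.

**Proposition 1.** *There is $c>0$ such that the following holds for $l\le 1$, $0<\rho\le1$ and $\eta\le c\rho$. Suppose an $\eta$-invariant set at amplitude $l$ exists. Let $u$ be $(\varepsilon,\rho)$-steerable with $\|u\|\le l-\varepsilon$. Then no solution of*
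$$\dot x=f(x,u)+e(t),\qquad |e(t)|\le\eta,\qquad \operatorname{dist}(x(0),\mathcal S)\le\eta,$$
*ever enters $\mathcal T$.*

*Proof.* Let $Z$ be the set, and take $c\le d_0$, so that $Z\subseteq X_0$. Suppose $x(\cdot)$ first enters $\mathcal T$ at time $t^*$. The choice of $d_0$ and $\theta$ gives $t^*\ge\theta$. Write $t^*=t_0+N\theta$ with $0\le t_0<\theta$ and $N\ge1$, and put $t_k=t_0+k\theta$.

By properties 2 and 3 and Gronwall's inequality, $x(t_0)$ is within $C_1\eta$ of a point of $Z$, for a constant $C_1\ge1$.

Suppose $k<N$ and $|z-x(t_k)|\le C_1\eta$ for some $z\in Z$. For small $c$, Gronwall's inequality gives
$$|\psi(z,u(t_k+\cdot),\theta)-x(t_{k+1})|\le C_2\eta\le\rho/2.$$
By steerability, every point of $B(x(t_{k+1}),\rho/2)$ is reached from $z$ in time $\theta$ with amplitude at most $l$. By property 3, each such point is within $\eta$ of a point of $Z$. This applies to the center, so the induction continues with the same $C_1$.

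At the last step, every point of $B(x(t^*),\rho/2)$ is within $2\eta$ of $D$. By (1), one of these points has distance at least $\kappa\rho/2$ from $D$. This is a contradiction when $c<\kappa/4$. ∎

## 4 Conditions for Resolution-Complete Safety Falsification

### 4.1 Control functions for resolution completeness

For $j\ge1$, put $\varepsilon_j=2^{-j}/m$. The *amplitude families*, corresponding to those of [1], are
$$\mathcal A_j=\{u:\|u\|\le1-\varepsilon_j\}.$$

We also need smaller families. Fix an integer $r\ge1$, write $\varepsilon=\varepsilon_j$, and define time scales by
$$\tau_r=\varepsilon^2,\qquad \tau_k=\varepsilon\,\tau_{k+1}^2\quad(1\le k<r).$$
Thus $\tau_1=\varepsilon^{3\cdot2^{r-1}-1}$.

A *block of level $k$* is an interval $J=[a\tau_k,(a+1)\tau_k]$, with $a$ a nonnegative integer. Divide it into $2m$ equal *pieces*. Since $1/\varepsilon$ is a multiple of $2m$, each piece is a union of blocks of any lower level. Let $M_J(u)$ be the $m\times m$ matrix whose $i$th column is the mean of $u$ on piece $2i-1$ minus its mean on piece $2i$. The *exciting inputs* are
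$$\mathcal E_j=\{u\in\mathcal A_j:\text{ all singular values of }M_J(u)\text{ are at least }\varepsilon_j,\text{ for every block }J\}.$$
This family depends only on $m$, $r$ and $j$.

**Proposition 2.** *If $(r+1)\varepsilon_j\le1$, every $u\in\mathcal U$ is within $2(r+1)\varepsilon_j$ of an element of $\mathcal E_j$.*

*Proof.* First multiply $u$ by $1-(r+1)\varepsilon$. For each block $J$, raise the small singular values of $M_J$ to $\varepsilon$. This adds a matrix $E_J$ of operator norm at most $\varepsilon$. Realize this change by adding $\frac12E_Je_i$ to the input on piece $2i-1$ and $-\frac12E_Je_i$ on piece $2i$.

The correction has mean zero on $J$, so it changes no matrix of a higher level. It is constant on each block of a lower level, so it changes no matrix there either. The corrections from all $r$ levels have total amplitude at most $r\varepsilon/2$. The result lies in $\mathcal E_j$ and is within the stated distance of $u$. ∎

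### 4.2 Assumptions

The two assumptions below are alternatives. Put
$$\mathcal B_0=\{f_1,\dots,f_m\},\qquad \mathcal B_{k+1}=\mathcal B_k\cup\{[f_i,V]:0\le i\le m,\ V\in\mathcal B_k\}.$$

**Assumption 1 (Rank condition).** For some $r\ge1$, the fields in $\mathcal B_r$ span $\mathbb R^n$ at every point of $X$.

The constants of this assumption are $r$ and a positive lower bound for $\max_{V\in\mathcal B_r}|pV(x)|$, over $x\in X$ and unit row vectors $p$. For effective systems, both can be found by quantifier elimination.

The assumption is essentially necessary for steering. If the fields are analytic and the rank is deficient at $x$ for every $r$, the states reached from $x$ at time $\theta$ form a set with empty interior [22].

Along a trajectory, let the row vector $p(t)$ solve the adjoint equation $\dot p=-p\,D_xf(x,u)$. For any field $V$,
$$\frac{d}{dt}\,pV(x)=p[f_0,V](x)+\sum_{i=1}^m u_i\,p[f_i,V](x). \tag{2}$$
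A *Goh extremal* is such a triple $(x,p,u)$ on an interval of positive length, with $u$ bounded and $p\ne0$, along which
$$pf_i(x)=0,\qquad p[f_i,f_k](x)=0\qquad(1\le i,k\le m). \tag{3}$$

**Assumption 2.** No Goh extremal with $\|u\|\le1$ lies in $X$.

The constant of this assumption is the number $\sigma$ in the proof of Proposition 4. For linear systems, each assumption is equivalent to controllability.

### 4.3 Sufficient conditions for state space discretization

Fix $x\in X_0$ and $u\in\mathcal U$, and let $\Phi_t=\psi(\cdot,u,t)$. For a field $V$, define its pull-back
$$V^t=(D\Phi_t)^{-1}\,V\circ\Phi_t,\qquad 0\le t\le\theta.$$
Pull-back commutes with brackets, and $p(0)V^t(x)=p(t)V(\Phi_t(x))$. The pulled-back fields used below have bounded derivatives up to order two. These fields and their first derivatives are Lipschitz in $t$. All these bounds are uniform in $x$ and $u$. Put
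$$W_1=\{f_i^t(x)\},\qquad W_2=W_1\cup\{[f_i,f_k]^t(x)\},$$
where $1\le i,k\le m$ and $0\le t\le\theta$.

**Lemma 1.** *Let $\varepsilon,\lambda\in(0,1]$, and suppose that $\max_{b\in W}|pb|\ge\lambda$ for every unit $p$. Then $\{\psi(x,u+v,\theta):\|v\|\le\varepsilon\}$ contains a ball about $\psi(x,u,\theta)$ of radius*

*(a) $c\varepsilon\lambda^2$ if $W=W_1$;*

*(b) $c\varepsilon^2\lambda^3$ if $W=W_2$.*

*Proof.* Choose $b_1,\dots,b_n\in W$ maximizing the absolute value of the determinant, and let $\mathbf b$ be the matrix with these columns. By Cramer's rule, $\mathbf b[-1,1]^n$ contains $\pm W$. By the hypothesis and separation, it therefore contains $B(0,\lambda)$. We deduce:

(∗) If $G:[-1,1]^n\to\mathbb R^n$ is continuous and $|G(s)-\mathbf bs|\le\lambda/2$, then its image contains $B(0,\lambda/2)$.

Indeed, for $|a|\le\lambda/2$, the map $s\mapsto\mathbf b^{-1}(a-G(s)+\mathbf bs)$ sends the cube into itself. Brouwer's theorem gives a solution of $G(s)=a$.

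The curve $y(t)=\Phi_t^{-1}(\psi(x,u+v,t))$ solves $\dot y=\sum_iv_if_i^t(y)$ with $y(0)=x$. Substituting the integral equation into itself gives
$$y(\theta)-x=L(v)+Q(v,v)+O(\|v\|_{L^1}^3), \tag{4}$$
where
$$L(v)=\sum_i\int_0^\theta v_i(t)f_i^t(x)\,dt,$$
$$Q(v,w)=\sum_{i,k}\iint_{0<t'<t<\theta}v_k(t')\,w_i(t)\,Df_i^t(x)f_k^{t'}(x)\,dt'\,dt.$$
Here $|Q(v,w)|\le C\|v\|_{L^1}\|w\|_{L^1}$. Since $\Phi_\theta^{-1}$ is Lipschitz, it suffices to cover a ball about $x$ by the values $y(\theta)$.

Let $t_k$ be the time associated with $b_k$. For a length $\gamma\le\theta/n$, choose intervals $I_1,\dots,I_n\subset[0,\theta]$ of length $\gamma$ with disjoint interiors, such that $I_k$ is within $O(\gamma)$ of $t_k$. If $b_k=f_i^{t_k}(x)$, let $w_k$ equal $e_i$ on $I_k$ and zero elsewhere. Then
$$L(w_k)=\gamma b_k+O(\gamma^2).$$

(a) Take $v=\varepsilon\sum_ks_kw_k$ for $s\in[-1,1]^n$. By (4),
$$y(\theta)-x=\varepsilon\gamma\,(\mathbf bs+O(\gamma)).$$
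Choose $\gamma=c\lambda$ and apply (∗).

(b) Suppose $b_k=[f_i,f_{i'}]^{t_k}(x)$. Divide $I_k$ into $n+1$ equal parts, and each part into quarters of length $\delta=\gamma/(4n+4)$. The *loop* $\omega_a$ is supported on part $a$, and takes the values $e_i,e_{i'},-e_i,-e_{i'}$ on its quarters. Freezing the coefficients of $Q$ at time $t_k$ and integrating gives
$$Q(\omega_a,\omega_a)=\delta^2b_k+O(\gamma^3).$$
For two loops on disjoint intervals, each term of $Q$ is zero or factors into two single integrals. Both are $O(\gamma^2)$, because loops have mean zero. All cross terms between loops are therefore $O(\gamma^4)$.

The $n+1$ vectors $L(\omega_a)$ are linearly dependent. Hence there is $w_k^+=\sum_a\alpha_a\omega_a$ with $\sum_a\alpha_a^2=1$ and $L(w_k^+)=0$. Exchanging $i$ and $i'$ gives $w_k^-$ in the same way. Thus
$$L(w_k^\pm)=0,\qquad Q(w_k^\pm,w_k^\pm)=\pm\delta^2b_k+O(\gamma^3).$$

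Now set
$$v=\varepsilon\sum_{b_k\text{ a bracket}}\sqrt{|s_k|}\;w_k^{\operatorname{sign}s_k}\;+\;\frac{\varepsilon^2\delta^2}{\gamma}\sum_{\text{other }k}s_kw_k.$$
This input depends continuously on $s$ and has amplitude at most $\varepsilon$. Its two sums have $L^1$ norms $O(\varepsilon\gamma)$ and $O(\varepsilon^2\gamma^2)$. Equation (4) gives
$$y(\theta)-x=\varepsilon^2\delta^2(\mathbf bs+O(\gamma)).$$
Again choose $\gamma=c\lambda$ and apply (∗). ∎

**Proposition 3.** *Under Assumption 1, put $K=6\cdot2^r-3$. There is $j_0$, depending only on the constants, such that every $u\in\mathcal E_j$ with $j\ge j_0$ is $(\varepsilon_j,c\varepsilon_j^K)$-steerable.*

*Proof.* Write $\varepsilon=\varepsilon_j$. Consider a window of length $\theta$, a trajectory of $u$ starting in $X_0$ at the beginning of the window, and an adjoint vector of initial length one. For large $j$, the window contains a block $J_0$ of level $r$. Put
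$$\phi_V(t)=p(t)V(x(t)),\qquad \lambda_k=\max_{V\in\mathcal B_k}\ \max_{t\in J_0}|\phi_V(t)|.$$
We claim that
$$\lambda_k\le\frac C\varepsilon\Big(\frac{\lambda_{k-1}}{\tau_k}+\tau_k\Big),\qquad 1\le k\le r. \tag{5}$$

Fix $V\in\mathcal B_{k-1}$ and $t\in J_0$. Let $J\subseteq J_0$ be a block of level $k$ containing $t$. Put $\alpha=\phi_{[f_0,V]}(t)$ and $\beta_i=\phi_{[f_i,V]}(t)$. Average (2) over a piece of $J$ on which $u$ has mean $\bar u$. The functions $\phi_{[f_i,V]}$ are Lipschitz, so
$$|\alpha+\beta\cdot\bar u|\le C(\lambda_{k-1}/\tau_k+\tau_k).$$
Subtracting these estimates in pairs gives a bound of the same form for $|M_J(u)^{\mathsf T}\beta|$. The singular values of $M_J(u)$ are at least $\varepsilon$. Hence $|\beta|$, and then $|\alpha|$, are bounded by the right side of (5). That side also bounds $\lambda_{k-1}$, which proves the claim.

Suppose $\lambda_0\le\tau_1^2$. Induction using (5) and $\tau_k/\varepsilon=\tau_{k+1}^2$ gives $\lambda_k\le C\tau_k/\varepsilon$ for $1\le k\le r$. In particular $\lambda_r\le C\varepsilon$. But $|p(t)|\ge c$, so Assumption 1 gives $\lambda_r\ge c$. This is impossible for large $j$.

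Hence $\lambda_0>\tau_1^2$. Lemma 1(a) gives the radius $c\varepsilon\tau_1^4=c\varepsilon^K$. ∎

**Proposition 4.** *Under Assumption 2, every $u\in\mathcal U$ is $(\varepsilon,c\varepsilon^2)$-steerable for every $\varepsilon\in(0,1]$. For effective systems, $c$ is computable.*

*Proof.* Let $\sigma$ be the infimum of $\max_{b\in W_2}|pb|$ over $x\in X_0$, unit $p$, and admissible inputs on $[0,\theta]$. These inputs form a weak-∗ compact set. The state and adjoint equations are affine in the input, so weak-∗ convergence of inputs, with convergence of initial data, gives uniform convergence of solutions. The infimum is therefore attained. A zero value would give a Goh extremal in $X$, so $\sigma>0$. Apply Lemma 1(b) with $\lambda=\min(\sigma,1)$.

For computability, replace the input on each interval of length $h$ by its mean, rounded to a grid of mesh $h$. Since the equations are affine in the input, each step has error $O(h^2)$, and the total error is $O(h)$. Discretizing $x$, $p$ and $t$ as well determines $\sigma$ to within $O(h)$ by a finite computation. Decrease $h$ until this gives a positive lower bound. ∎

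## 5 Generic Systems with Two or More Inputs

In this section the fields are polynomials on all of $\mathbb R^n$, with no cut-off.

**Lemma 2.** *If a polynomial system has a Goh extremal, it has one in which $x$, $p$ and $u$ are analytic.*

*Proof.* The pair $\xi=(x,p)$ solves a polynomial system $\dot\xi=h_0(\xi)+\sum_iu_ih_i(\xi)$. It lies in the algebraic set defined by (3). Among the real algebraic subsets of that set in which $\xi(t)$ spends a set of times of positive measure, choose a minimal one, $Y$. It exists by the descending chain condition. It is irreducible, and each proper algebraic subset is visited only on a null set of times.

Let $g$ be a vector of generators of the ideal of $Y$. The Lipschitz function $g(\xi(t))$ has zero derivative almost everywhere on its zero set. Thus the linear system
$$Dg(\xi)\,h_0(\xi)+\sum_iu_i\,Dg(\xi)\,h_i(\xi)=0 \tag{6}$$
is solvable for $u$ at almost every time spent in $Y$.

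Remove from $Y$ its singular points, and the points where the coefficient matrix or the augmented matrix of (6) has less than its maximal rank on $Y$. The removed points form a proper algebraic subset [23, §3.3]. So (6) is solvable at some remaining point $\xi^*$, which has $p\ne0$.

Near $\xi^*$, the set $Y$ is an analytic manifold with tangent space $\ker Dg$, and the two ranks are constant and equal. Cramer's rule gives an analytic solution $u(\xi)$ of (6) there. The field $h_0+\sum_iu_i(\xi)h_i$ is tangent to $Y$. Its integral curve through $\xi^*$ is the required extremal. ∎

**Theorem 1.** *Let $m\ge2$ and $d\ge2n$. Let $f_0$ be a polynomial field with finitely many real zeros. Suppose that at each zero, every complex eigenspace of $Df_0$ has dimension at most $m$. Then, outside a proper algebraic subset of the space of tuples $(f_1,\dots,f_m)$ of degree at most $d$, the system has no Goh extremal in $\mathbb R^n$. In particular, Assumption 2 holds for every $X$.*

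*Proof.* By Lemma 2, it suffices to exclude analytic extremals. Equations (2) and (3) show that $p$ also annihilates each $[f_0,f_i]$. So it annihilates $[f_i,f_k]$ for all $0\le i,k\le m$.

Put $N=2n$. We count dimensions over $\mathbb C$, with row vectors taken up to scale. For each $x_0$, taking Taylor polynomials of order $N$ at $x_0$ is a surjective linear map on the space of tuples.

In Cases 1 and 2, an extremal supplies finitely many parameters, together with algebraic conditions on these Taylor polynomials. We show that, for fixed parameters, the codimension of the conditions exceeds the number of parameters. The union over all parameter values is then a constructible set of positive codimension. It lies in a proper algebraic subset. There are only finitely many cases and choices of indices.

**Case 1: $x(t)$ is not constant.** Choose a time at which $\dot x\ne0$ and $f_0(x)\ne0$. The values $x_0,p_0$ at this time give $2n-1$ parameters.

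If $n\le2$, the equations $p_0f_i(x_0)=p_0[f_0,f_i](x_0)=0$ for $i=1,2$ are four independent conditions, which suffices. Assume from now on that $n\ge3$.

Some coordinate $x_a$ has nonzero derivative, so locally $u_i(t)=U_i(x_a(t))$ with $U_i$ analytic. Put
$$F=f_0+\sum_iU_i(x_a)f_i.$$
Then $\dot x=F(x)$. Since $pf_i=0$, we also have $\dot p=-p\,DF(x)$. Therefore, whenever $pV(x)$ vanishes identically,
$$p_0\,\mathrm{ad}_F^kV(x_0)=0,\qquad 0\le k<N. \tag{7}$$
This applies to $V=F-f_0$, to $V=f_1,\dots,f_m$, and to $V=[f_0,f_2]$.

These equations, and those in (c) below, involve only derivatives of the $U_i$ of order less than $N$. We replace the $U_i$ by their Taylor polynomials of degree less than $N$. The total number of parameters is then $(m+1)N-1$. For $k\ge1$ we use the identity
$$\mathrm{ad}_F^kV=D^kV[F,\dots,F]-D^kF[F,\dots,F,V]+\text{terms with derivatives of order}<k. \tag{8}$$

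(a) If $u\equiv0$, then $F=f_0$ and there are only $N-1$ parameters. By (8), equations (7) with $V=f_1$ are $N$ independent conditions.

Otherwise, relabel the inputs and move the chosen time so that $u_1\ne0$ there. The Taylor coefficients of $F,f_2,\dots,f_m$ are then affine coordinates on the space of Taylor polynomials. We choose these fields in the stated order, each by increasing degree, and count independent affine conditions at each stage.

(b) Suppose the time can also be chosen so that $F(x_0)$ and $f_0(x_0)$ are independent. By (8), equations (7) prescribe the following quantities at $x_0$ in terms of earlier choices:

- For $V=F-f_0$, they prescribe $p_0F$ and $p_0D^kF[F,\dots,F,f_0]$ for $1\le k<N$.
- For $V=f_i$ with $i\ge2$, they prescribe $p_0D^kf_i[F,\dots,F]$ for $0\le k<N$.
- For $V=[f_0,f_2]$, they prescribe $p_0D^{k}f_2[F,\dots,F,f_0]$ for $1\le k\le N$.

The two conditions on a given derivative of $f_2$ are independent because $F(x_0)$ and $f_0(x_0)$ are. The codimension is $(m+1)N$.

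(c) Otherwise, the curve is locally an orbit of $f_0$, and $F$ is tangent to it. Hence $\mathrm{ad}_{f_0}^kF(x_0)$ is a multiple of $f_0(x_0)$ for $0\le k<N$. By (8), these are $(n-1)N$ independent conditions on $F$. Since $F(x_0)\ne0$, equations (7) for $f_2,\dots,f_m$ add $(m-1)N$ more. As $n\ge3$, the total is at least $(m+1)N$.

**Case 2: $x\equiv x_0$ and $f_0(x_0)\ne0$.** The vector $f_0(x_0)$ lies in the span of $f_1(x_0),\dots,f_m(x_0)$. Let $\nu$ be the dimension of this span.

(a) Suppose $\nu<m$. Choose a basis $f_i(x_0)$, $i\in I\subset\{1,\dots,m\}$. There are $k=m+1-\nu\ge2$ indices $a\in\{0,\dots,m\}\setminus I$. For each, there are constants $c_{ai}$ such that $g_a=f_a-\sum_{i\in I}c_{ai}f_i$ vanishes at $x_0$. Since $p_0$ annihilates $[f_i,g_a](x_0)$, we have
$$g_a(x_0)=0,\qquad p_0\,Dg_a(x_0)f_i(x_0)=0\quad(i\in I).$$
Some $c_{0i}$ is nonzero, so the Taylor coefficients of all the $g_a$, including $g_0$, form part of an affine coordinate system. Where the $f_i(x_0)$, $i\in I$, are independent, the displayed conditions have codimension $kn+k\nu$. There are only $2n-1+k\nu$ parameters.

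(b) Suppose $\nu=m$. Then $u$ is constant and nonzero, say $u_1\ne0$. Put $F=f_0+\sum_iu_if_i$ and $A=DF(x_0)$. The vectors $p(t)=p_0e^{-At}$ span an $A$-invariant space, whose complexification contains a left eigenvector $q$. It satisfies $qf_0(x_0)=0$ and, for some $\mu$,
$$F(x_0)=0,\quad q\,DF(x_0)=\mu q,\quad qf_i(x_0)=0\ \ (i\ge2),\quad q[f_0,f_2](x_0)=0.$$
These are $2n+m$ independent conditions on $F,f_2,\dots,f_m$. The parameters $x_0,u,\mu,q$ have dimension $n+m+1+(n-2)=2n+m-1$.

**Case 3: $x\equiv x_0$ and $f_0(x_0)=0$.** There are finitely many such points. Put $A=Df_0(x_0)$, and let $B$ have columns $f_1(x_0),\dots,f_m(x_0)$. By the Hautus test and the hypothesis on eigenspaces, outside a proper algebraic subset $B$ has full rank and $(A,B)$ is controllable.

If $m\ge n$, then $pB=0$ forces $p=0$. If $m<n$, then $Bu=0$ forces $u=0$, and $p_0e^{-At}B\equiv0$ forces $p_0=0$. Neither is possible for an extremal. ∎

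## 6 Algorithm for Resolution-Complete Safety Falsification

### 6.1 Breadth-first search with cell pruning

The procedure `Search`$(h,l)$ takes a rational step $h>0$, with $h\le\theta$ and $2h^2\le d_0$, and a rational amplitude $l\in(0,1]$.

**Data structure.** The state space is divided into half-open cubic cells of side $h^2$. A *node* consists of a rational point of $\mathcal S$ and a finite word over $h\mathbb Z^m\cap[-l,l]^m$. Each letter is applied as an input for time $h$. The *state* $z$ of the node is the exact endpoint of this trajectory. A *simulation* computes a rational point $\hat z$ with $|\hat z-z|\le h^2$.

**Initialization step.** Generate $O(h^{-n})$ nodes with empty words, such that every point of $\mathcal S$ is within $h$ of one of their states.

**Unsafety check.** Simulate each generated node. If $B(\hat z,h^2)\subseteq\mathcal T$, return the node as a counterexample.

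**Pruning step.** Otherwise, if the cell containing $\hat z$ is empty, store the node there and add it to a queue. If the cell is occupied, discard the node.

**Exploration step.** Remove a node from the queue and generate all its one-letter extensions.

**Termination criterion.** Report "no counterexample" when all generated nodes have been processed and the queue is empty.

The rounded points are used only for checking and pruning. Every node represents an exact trajectory.

### 6.2 Resolution completeness

**Lemma 3.** *`Search`$(h,l)$ terminates after $O(h^{-2n-m})$ simulations. Any returned node is a counterexample of amplitude at most $l$ and duration $O(h^{1-2n})$.*

*Proof.* Each stored point $\hat z$ is within $h^2$ of the bounded set $D$. So $O(h^{-2n})$ nodes are stored, and each has $O(h^{-m})$ extensions. The proper prefixes of a returned word are distinct stored nodes, which bounds its duration. Their states lie in $X_0$, so the trajectory stays in $X$ and is unaffected by the cut-off. Its endpoint lies in $B(\hat z,h^2)\subseteq\mathcal T$. ∎

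**Lemma 4.** *If no counterexample is returned, the states of the stored nodes form a $Ch$-invariant set at amplitude $l$.*

*Proof.* Stored states are within $2h^2$ of $D$. Every generated state is within $(2+\sqrt n)h^2$ of a stored state. This proves properties 1 and 2 of Definition 5.

For property 3, fix a stored state $z_0$ and an input $w$ with $\|w\|\le l$. Given $z_k$, extend its node by a letter that differs by at most $h$ in each coordinate from the mean $\bar w$ of $w$ on $[kh,(k+1)h]$. Let $z_{k+1}$ be the stored state in the resulting cell. Since $f$ is affine in the input, both $z_{k+1}$ and $\psi(z_k,w(kh+\cdot),h)$ equal
$$z_k+hf(z_k,\bar w)+O(h^2).$$
The errors $\delta_k=|z_k-\psi(z_0,w,kh)|$ therefore satisfy $\delta_{k+1}\le(1+Ch)\delta_k+Ch^2$. Hence $\delta_k\le Ch$ for $kh\le\theta$. Rounding $t$ down to a multiple of $h$ adds $O(h)$. ∎

**Theorem 2.** *There is one algorithm that is resolution-complete for all effective systems satisfying Assumption 1. It computes $r$ and $j_0$ from the system, and uses the families*
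$$\mathcal U_j=\mathcal E_{j_0}\cup\dots\cup\mathcal E_j.$$
*Every admissible input is within $2(r+1)\varepsilon_j$ of $\mathcal U_j$. At level $j$, the algorithm makes $O(\varepsilon_j^{-K(2n+m)})$ simulations, where $K=6\cdot2^r-3$.*

*Proof.* Compute the constants, and take $j_0$ large enough for Propositions 2 and 3. The families are nested, and Proposition 2 gives their convergence to $\mathcal U$. Run `Search`$(h,1)$ with $h=c'\varepsilon_j^K$, for a sufficiently small constant $c'$. Lemma 3 gives termination, the simulation count and the validity of any counterexample.

If no counterexample is returned, Lemma 4 gives a $Ch$-invariant set at amplitude $1$. An input in $\mathcal E_i$, with $j_0\le i\le j$, has amplitude at most $1-\varepsilon_i$. By Proposition 3, it is $(\varepsilon_i,c\varepsilon_j^K)$-steerable. Proposition 1 shows that it produces no counterexample. ∎

In particular, suppose some counterexample remains one under all admissible input changes of size $2(r+1)\varepsilon_j$. However long it is, the algorithm returns a counterexample whose duration is polynomial in $1/\varepsilon_j$.

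**Theorem 3.** *Let $H$ be effective and satisfy Assumption 2, as do the effective generic systems of Theorem 1. There is a computable $c'>0$ such that, for rational $0<\varepsilon\le l\le1$, `Search`$(c'\varepsilon^2,l)$ either returns a counterexample of amplitude at most $l$ or proves safety at amplitude $l-\varepsilon$. It makes $O(\varepsilon^{-4n-2m})$ simulations. Consequently, uniformly in $H$:*

1. *the algorithm is resolution-complete for the amplitude families $\mathcal A_j$;*
2. *$l^*(H)$ can be computed to any prescribed accuracy;*
3. *safety at a rational amplitude $l\in(0,1)$ is decided by a procedure that terminates whenever $l\ne l^*(H)$.*

*Proof.* The first assertion follows from Lemmas 3 and 4 and Propositions 1 and 4. Taking $l=1$ gives item 1. Each run establishes either $l^*\le l$ or $l^*\ge l-\varepsilon$. Running it on a grid of amplitudes of mesh $\varepsilon$ locates $l^*$ to within $2\varepsilon$, which gives item 2. For item 3, refine this estimate until it separates $l^*$ from $l$. ∎

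**Corollary 1.** *Let $H$ be a smooth system satisfying Assumption 2. Let $H'$ have the same unsafe set, fields within $\delta$ of those of $H$ on $X$, and an initial set within Hausdorff distance $\delta$ of $\mathcal S$. Then*
$$|l^*(H)-l^*(H')|\le C\sqrt\delta.$$

*Proof.* We may assume $\delta$ is small. Take $\varepsilon=C'\sqrt\delta$ with $C'$ large, so that Proposition 1 applies with $\rho=c\varepsilon^2$ and $\eta=C\delta$. While in $D$, trajectories of $H'$ are perturbed solutions of $H$ of the kind allowed in that proposition.

If $H$ is safe at amplitude $l\ge\varepsilon$, its reachable set at that amplitude is $\eta$-invariant. Hence $H'$ is safe at amplitude $l-\varepsilon$. If $H'$ is safe at amplitude $l\ge\varepsilon$, its reachable set is $\eta$-invariant for $H$, by Gronwall's inequality. Hence $H$ is safe at amplitude $l-\varepsilon$. ∎

## 7 Examples and Limitations

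### 7.1 A third-order system with two inputs

Consider
$$\dot y_i=-y_i+u_i\quad(i=1,2),\qquad \dot z=z-z^3+y_1u_2-y_2u_1,$$
with $D=(-2,2)^2\times(-\frac12,2)$. The fields $f_1$, $f_2$ and $[f_1,f_2]=2\partial_z$ span $\mathbb R^3$, so Assumption 2 holds.

From the origin, an arbitrarily small input can make $z$ negative, by Proposition 4. The zero input then leads to $\mathcal T$. Thus $l^*=0$.

Now start from $(0,0,\delta)$, with $0<\delta\le\frac12$. At amplitude $l$ we have $|y_i|\le l$, so $|\dot z-(z-z^3)|\le2l^2$. If $l<\sqrt\delta/2$, then $z$ stays in $[\delta,2)$. Thus $l^*\ge\sqrt\delta/2$. The exponent in Corollary 1 is therefore optimal, and hence so is the exponent in Proposition 4.

### 7.2 Undecidability with one input

**Lemma 5.** *From an integer polynomial $P$ in $k$ variables, one can compute a rational polynomial field $F$ on $\mathbb R^N$ with $N=4k+5$, a point $w_0\in\{0,1\}^N$, and a rational polynomial $q$, with the following properties. The solution $w^0(t)$ of $\dot w=F(w)$ from $w_0$ stays in $[-1,1]^N$. Moreover, $q(w^0(t))>0$ for some $t\ge0$ if and only if $P$ has an integer zero.*

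*Proof.* Let $\tilde P(\zeta_0,\dots,\zeta_k)$ be the homogenization of $P$. Compute a polynomial $\Gamma(\zeta)\ge1$ that bounds $2\sum_i|\partial_i\tilde P|$ on the cube $\zeta+[-1,1]^{k+1}$. Put
$$\Pi(\zeta)=(\zeta_0-3)^2+\tilde P(\zeta)^2+\Gamma(\zeta)^2\sum_{i=0}^k\sin^2\zeta_i.$$
If $a$ is an integer zero of $P$, then $\Pi(\pi,\pi a)=(\pi-3)^2<\frac14$.

Conversely, suppose $\Pi(\zeta)<\frac14$. Each $\zeta_i$ is then within $1/\Gamma(\zeta)$ of some $\pi a_i$ with $a_i\in\mathbb Z$, and $a_0=1$. The mean value theorem gives $|\tilde P(\pi a_0,\dots,\pi a_k)|<1$. So the integer $P(a_1,\dots,a_k)$ is zero.

Consider the curve
$$\zeta_0=4\sin\tau,\qquad \zeta_i=\tau\sin(\tau^{2i})\quad(1\le i\le k),\qquad\tau\ge0.$$
It comes arbitrarily close to each point of $\{\pi\}\times\mathbb R^k$. To see this, fix such a point and a tolerance. There are arbitrarily distant intervals of fixed length on which $\zeta_0$ meets the tolerance. Suppose $\zeta_0,\dots,\zeta_{i-1}$ meet it on an interval of length of order $\tau^{-2(i-1)}$. Across the middle half of that interval, the phase $\tau^{2i}$ changes by an amount of order $\tau$. So for large $\tau$, $\zeta_i$ takes its target value there. Since $\zeta_i'=O(\tau^{2i})$, it meets the tolerance on a subinterval of length of order $\tau^{-2i}$. This completes the induction. Hence $\Pi(\zeta(\tau))<\frac14$ for some $\tau$ exactly when $P$ has an integer zero.

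Let $w$ list $s=1/(1+\tau)$ together with the sines and cosines of $\tau$, of the $\tau^{2i}$, and of the $\zeta_i$. Both $dw/d\tau$ and $\Pi$ are rational polynomials in $w$ and $1/s$. For a large integer $e$, the expressions
$$F=s^e\,\frac{dw}{d\tau},\qquad q=s^e\big(\tfrac14-\Pi\big)$$
are polynomials in $w$. The time change $\dot\tau=(1+\tau)^{-e}$ runs through all $\tau\ge0$. Take $w_0$ to be the value of $w$ at $\tau=0$. ∎

**Theorem 4.** *In some fixed dimension $n$, no algorithm distinguishes the two cases*

- *$H$ is safe at amplitude $1$;*
- *$H$ has counterexamples of arbitrarily small amplitude.*

*This holds for effective systems with one constant input field that satisfy Assumption 1, with $\mathcal S$ a point and $D$ a box. Thus the families in Theorem 2 cannot be replaced by the amplitude families.*

*Proof.* For some fixed $k$, the existence of an integer zero of a polynomial in $k$ variables is undecidable [24]. Take $F,w_0,q$ from Lemma 5. Choose an integer $b\ge1$ with $2b+1>\deg F$, and put
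$$G(w,z)=(z,z^2,\dots,z^N)-|w|^{2b}w.$$
Compute a rational $R\ge\sqrt N+1$ such that $w\cdot(F+zG)<0$ whenever $|w|=R$ and $\frac12\le z\le2$. On the set $|w|\le R$, $|z|\le2$, let the rational number $L$ bound $|q|$, $|G|$, and the Lipschitz constants of $F$ and $q$. With $\Lambda=8(L+1)$, define
$$\dot y=-y+u,\qquad \dot z=\Lambda z(1-z)-q(w)y^2+y^4,\qquad \dot w=F(w)+zG(w,z).$$
Take $\mathcal S=\{(0,0,w_0)\}$ and $D=(-2,2)\times(-1,3)\times(-R-1,R+1)^N$.

*Rank condition.* We have $f_1=\partial_y$ and $\mathrm{ad}_{f_1}^4f_0=24\,\partial_z$. The $w$-components of $\mathrm{ad}_{\partial_z}^if_0$, for $2\le i\le N+1$, form a triangular matrix with diagonal entries $i!$. By the Jacobi identity, all these fields lie in the linear span of some $\mathcal B_r$. They span at every point.

*Suppose $P$ has an integer zero.* Then $q(w^0(t))>0$ on some interval $[t_1,t_2]$. Apply $u=0$ until $t_1$, so that $y=z=0$ and $w=w^0$. Then choose $u=\dot y+y$ so that
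$$y(t)=a\sin\frac{\pi(t-t_1)}{t_2-t_1}\ \text{ on }[t_1,t_2],\qquad y=0\ \text{ afterwards}.$$
For small $a>0$, the amplitude is as small as desired, and $q(w(t))>a^2$ on $[t_1,t_2]$. The forcing term $-y^2(q-y^2)$ is negative inside this interval, so $z(t_2)<0$. Afterwards $\dot z\le\Lambda z$, and the trajectory leaves $D$.

*Suppose $P$ has no integer zero.* Then $q(w^0(t))\le0$ for all $t$. Take any admissible input, so that $|y|\le1$. Put $\Delta=|w-w^0(t)|$. While $|z|\le\frac12$ and $|w|\le R$, we have almost everywhere
$$\dot\Delta\le L\Delta+L|z|,\qquad \dot z\ge\Lambda z(1-z)-L\Delta.$$
Put $\chi=\Delta-z$. If $z\ge0$, these inequalities give
$$\dot\chi\le2L\chi+(3L-\Lambda/2)z\le2L\chi.$$
If $z<0$, then $\chi=\Delta+|z|$, and they give $\dot\chi\le(2L+2\Lambda)\chi$. Since $\chi(0)=0$, Gronwall's inequality for the positive part of $\chi$ yields $\chi\le0$.

Thus $0\le\Delta\le z$ and $|w|<R$ until the first time, if any, at which $z=\frac12$. The region $\frac12\le z\le2$, $|w|\le R$, $|y|\le1$ is forward invariant, by the choices of $\Lambda$ and $R$. So the trajectory stays in $D$ forever. ∎

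### 7.3 An open set of single-input systems

The next example shows that the hypothesis $m\ge2$ in Theorem 1 cannot be dropped.

**Proposition 5.** *For every $n\ge2$, there are a box $D$ and a polynomial single-input system with the following property. For every pair $(f_0,f_1)$ sufficiently $C^3$-close to it on a large ball, $l^*$ is a discontinuous function of the initial point.*

*Proof.* Start from
$$\dot y=-y+u,\qquad \dot z=z-z^3+y^2,\qquad \dot w=-w\quad(w\in\mathbb R^{n-2}),$$
with $D=(-3,3)\times(-\frac12,4)\times(-1,1)^{n-2}$. For a nearby system, use the flow of $f_1$ to choose coordinates, close to the original ones, in which $f_1=\partial_y$. With $\xi=(z,w)$, the system becomes
$$\dot y=g_0(y,\xi)+u,\qquad \dot\xi=g(y,\xi),$$
where $(g_0,g)$ is $C^2$-close to the original drift.

Consider the equations
$$g=0,\qquad p\,\partial_yg=0,\qquad p\,\partial_\xi g=\mu p,\qquad\text{where }p=(1,p').$$
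The original system has the nondegenerate solution $(y,\xi,p',\mu)=(0,0,0,1)$. So the nearby system has a nearby solution $(y^*,\xi^*,p',\mu)$. Define
$$\beta(\xi)=p(\xi-\xi^*)+(z-z^*)^2-|w-w^*|^2,\qquad E=D\beta\,g-\mu\beta.$$
The equations say that $E$ and its gradient vanish at $x^*=(y^*,\xi^*)$. For the original system,
$$E=z^2-z^3-2z^4+(1+2z)y^2+3|w|^2.$$
On $\Omega=\{|y|\le2,\ |z|\le\frac1{10},\ |w|\le\frac1{10}\}$, this function is positive except at the origin, where its Hessian is positive definite. Hence $E\ge0$ on $\Omega$ for nearby systems. Thus $\dot\beta\ge\mu\beta$ in $\Omega$, whatever the input.

Under admissible inputs, the velocity points inward on the faces $|y|=2$, $|w|=\frac1{10}$ and $z=3$ of the region
$$|y|\le2,\qquad |w|\le\tfrac1{10},\qquad -\tfrac1{10}\le z\le3.$$
The level $z=\frac1{10}$ is crossed only upward. So a trajectory from $x^*$ can leave this region only by staying in $\Omega$ until $z=-\frac1{10}$. Along such a path $\beta\ge0$, whereas $\beta<0$ on that face. Hence $l^*=1$ at $x^*$.

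On the other hand, the input $u=-g_0(y^*,\xi)$ holds $y$ at $y^*$ and has amplitude at most $\frac12$. The point $\xi^*$ is a hyperbolic equilibrium of $g(y^*,\cdot)$. One branch of its unstable manifold reaches $z=-\frac34$, because it does so for the original system and compact pieces of that manifold persist. So there are initial points arbitrarily near $x^*$ with $l^*\le\frac12$. ∎

By Corollary 1, none of these systems satisfies Assumption 2.

## 8 Conclusions

For polynomial control-affine systems with a bounded safe region, the strong accessibility rank condition is enough for resolution-complete falsification over an infinite horizon. The counterexamples are exact trajectories, and the grid does not depend on their length.

The stronger guarantee, covering all inputs of slightly smaller amplitude, is undecidable with one input. It is available with two generic inputs, for every drift satisfying the equilibrium condition of Theorem 1. Genericity here concerns state-dependent input fields, and Theorem 1 makes no claim about constant ones.

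Our bounds count simulations for a fixed system, and they grow exponentially with the dimension. The exponent $K$ in Theorem 2 is exponential in the bracket depth, and we do not claim that it is optimal. Nonlinear discrete-time maps and systems with guards are not covered.
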